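# How much faster than gates can a Hamiltonian route qubits?

Claude

*Autonomous unpublished manuscript*

## Abstract

Routing is the task of permuting the qubits of a device whose interactions are confined to the edges of a graph. Bapat, Childs, Gorshkov and Schoute raised the question of whether continuous evolution with bounded couplings can route superpolynomially faster than circuits. We show that it can, once an inverse-polynomial error in operator norm is allowed. On two cliques of size $N+m$ that share $m$ vertices, circuits need depth at least $(N-1)/m$. We give a deterministic Hamiltonian protocol, with no ancillas or measurements, that has error $\varepsilon$ and takes time $(1+\sqrt N/m)\,\mathrm{polylog}(N/\varepsilon)$. For $m=\lceil\sqrt N\rceil$ the separation is *exponential*. The protocol can be described through *pairwise mixing*, the mixed second derivative that Di Giovanni et al. introduced to quantify over-squashing in graph neural networks. Its main ingredient is a representation of the Hadamard transform as a short linear combination of shallow reversible circuits.

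## 1 Introduction

Quantum algorithms usually assume that any two qubits can interact, while hardware offers only the edges of a fixed graph. The cost of the mismatch is governed by the time needed to permute the qubits. With swap gates this is the problem of routing via matchings (Alon et al., 1994), and a small vertex cut makes it slow.

A Hamiltonian can couple a vertex to all of its neighbours at once, so vertex cuts might constrain it less. Bapat et al. (2023) derived necessary conditions for a superpolynomial advantage of Hamiltonian routing. They left open whether any graph has even a superconstant advantage, and whether the inverse vertex expansion bounds the Hamiltonian routing time from below. This is the problem we address:

> *Can Hamiltonian routing of qubits be superpolynomially faster than gate-based routing?*

Polynomial speedups are known with initialized ancillas (Bapat et al., 2023; Yin, 2025) and for free particles (Devulapalli et al., 2026). In the original model every qubit holds unknown data, including those in the cut. There, the published speedups that we know of are by constant factors (Bapat et al., 2021).

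**Why look at graph neural networks?** Message-passing networks face a similar bottleneck, called over-squashing (Alon & Yahav, 2021). Di Giovanni et al. (2024) study it through the mixed second derivatives that a network can create between two inputs. They expand these derivatives over the layers and nodes at which the two signals meet, and obtain limitations in terms of depth and weight size. A similar expansion describes the interaction that we *construct* across a cut.

**Contributions.**

- We prove an exponential separation between Hamiltonian and gate-based routing without ancillas: time $\mathrm{polylog}\,N$ against depth $\Omega(\sqrt N)$, at any inverse-polynomial error (Theorem 4.2 and Corollary 4.3).
- We identify the obstacle to using many cut vertices in parallel: each multiplies its share of the mixing by an unknown sign. We remove it by simulating a Hadamard transform with permutations of bit strings (Theorem 3.3).
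- We turn a protocol that works on most basis states into one that is accurate in operator norm, using neither randomness nor initialized qubits (Theorem 4.1).

Our results concern routing with small error. The zero-error version of the question is not settled here.

## 2 The Hamiltonian routing model

**Definitions on graphs.** Each vertex of a graph $\mathsf G=(\mathsf V,\mathsf E)$ holds one qubit, and there are no other qubits. For $1\le m\le N$, the graph $\mathsf G_{N,m}$ has vertex set $\mathsf A\sqcup\mathsf C\sqcup\mathsf B$, where $|\mathsf A|=|\mathsf B|=N$ and $|\mathsf C|=m$. Both $\mathsf A\cup\mathsf C$ and $\mathsf B\cup\mathsf C$ are cliques, and no edge joins $\mathsf A$ to $\mathsf B$. We call the vertices of $\mathsf C$ *hubs*.

**The class of protocols.** A *protocol* is an evolution under a piecewise constant Hamiltonian
$$\mathcal H(t)=\sum_{e\in\mathsf E}h_e(t)+\sum_{v\in\mathsf V}h_v(t),\qquad \|h_e(t)\|\le1,$$
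where each term acts on the indicated qubits. As in Bapat et al. (2023), on-site terms are unrestricted, so single-qubit gates take negligible time. This is only a convenience. They can be absorbed into a rotating frame, which preserves $\|h_e\|$ and is undone at the end in constant time.

Let $\mathrm{hrt}_\varepsilon(\mathsf G)$ be the infimum of the times within which every permutation of the qubits can be implemented to operator-norm error $\varepsilon$, up to a global phase. Let $\mathrm{rt}_\varepsilon(\mathsf G)$ be the corresponding depth for circuits whose layers consist of arbitrary gates on disjoint edges.

**Operations that take constant time.** A layer of gates on disjoint edges takes time $O(1)$. So does any family of diagonal gates on edges, disjoint or not, since their generators commute. In particular, a *fan-out*, meaning CNOT gates from one qubit to any set of its neighbours, takes time $O(1)$.

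Within a clique, the same holds for Toffoli gates $d_k\leftarrow d_k\oplus ca_k$ that share only the control $c$. After Hadamard gates on the $d_k$, they become the phases $\pi ca_kd_k=\frac\pi2c\,(a_k+d_k-(a_k\oplus d_k))$, which need only diagonal two-qubit gates and two layers of CNOTs. Finally, the inverse of a protocol has the same duration.

**Conventions.** The precision parameter $L$ is an integer larger than a universal constant, and $n\le2^{L/40}$ is a power of two. The polynomials in $\mathrm{poly}(L)$ are universal. We write $\mathbf H$ for the $n\times n$ Walsh–Hadamard matrix, which is symmetric and orthogonal with entries $\pm n^{-1/2}$. A bit $d$ is also described by its $Z$-eigenvalue $u=(-1)^d$.

## 3 On the mixing induced by a bottleneck

Fix $n$ qubits in $\mathsf A$ and $n$ in $\mathsf B$, called *wires*, with $Z$-eigenvalues $u,u'\in\{\pm1\}^n$. A diagonal unitary $e^{i\Phi(u,u')}$ is described by a scalar function of the node values, like the graph-level output of a neural network. Di Giovanni et al. (2024) measure the size of one mixed derivative of such a function. We keep all of them, with their signs.

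**Definition 3.1.** The **mixing matrix** of a smooth phase $\Phi(u,u')$ is $\mathsf{mix}(\Phi)=\big(\partial^2\Phi/\partial u_i\partial u'_j\big)_{i,j}$.

**Problem statement.** A layer of CZ gates between corresponding wires has phase $\frac\pi4\sum_k(1-u_k)(1-u_k')$, and hence mixing $\frac\pi4\mathbf I$. Three such layers, together with Hadamard gates, exchange the wires. We therefore ask how quickly the hubs can generate this mixing.

### 3.1 The mixing generated by the hubs

Suppose that a hub applies an activation $\sigma$ to a weighted sum $w\cdot u+w'\cdot u'$. By the chain rule, it contributes $\sigma''\,w\,w'^{\top}$ to the mixing. This is the elementary term in the expansion of Di Giovanni et al. It has rank one, so at least $n$ such rounds are needed. However, their weights can be as small as $n^{-1/2}$, because the outer products of the rows of $\mathbf H$ sum to $\mathbf I$.

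In a Hamiltonian, small weights mean short times. This suggests giving each hub $n/m$ rounds of duration about $n^{-1/2}$. Assign each $k\le n$ to a hub $h(k)$, with at most $\lceil n/m\rceil$ indices per hub. Call $u$ *flat* if $\|\mathbf Hu\|_\infty\le L$.

**Proposition 3.2.** *All but a fraction $2^{-L}$ of the vectors $u$ are flat. For $|\theta|\le L^2$, there is a protocol of duration $O(L^3(1+\sqrt n/m))$ that is block diagonal in $(u,u')$ and whose blocks act only on the hubs. When $u$ and $u'$ are flat, the block is within $2^{-L}$ of*
$$\exp\Big(i\theta\sum_kZ_{h(k)}(\mathbf Hu)_k(\mathbf Hu')_k\Big).$$

**The unknown signs.** If the hubs have $Z$-eigenvalues $z_h$, this phase has mixing
$$\theta\,\mathbf H\,\mathrm{diag}(z_{h(k)})\,\mathbf H.\tag{1}$$
Initialized hubs would give $\theta\mathbf I$. Our hubs hold arbitrary data, so the diagonal of (1) is $\theta$ times an average of arbitrary signs, and most of the mixing typically falls on the wrong pairs. One could instead give each hub its own $n/m$ pairs of wires. Its weights would then be $(n/m)^{-1/2}$, and the gain over circuits only quadratic.

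### 3.2 Aligning the mixing with the task

The change of variables $u\mapsto\mathbf Hu$, on both sides, would make (1) diagonal. Each sign would then affect a single pair, where it is easy to correct. This map does not preserve the cube $\{\pm1\}^n$. But the phase is bilinear, so it is enough to write the map as a *linear combination* of maps that do.

We attach $4L+3$ further qubits to each wire. The resulting $n(4L+4)$ qubits form a *workspace*. For a basis state $\omega$ of the workspace, $u(\omega)$ denotes its vector of wire values.

**Theorem 3.3.** *There are $J=8L^2$ permutations $P_j$ of the basis states of the workspace, each computed in place by a reversible circuit of depth $\mathrm{poly}(L)$, and real coefficients $|\alpha_j|\le L$, such that*
$$\Big\|\sum_{j=1}^J\alpha_j\,u(P_j\omega)-\mathbf H\,u(\omega)\Big\|_2\le2^{-L}\tag{2}$$
*for all but a fraction $2^{-L/8}$ of the states $\omega$.*

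The proof reads uniformly distributed bits as samples of a Gaussian. The Gaussian law is invariant under orthogonal maps, so each step of the fast Hadamard transform can be approximated by a bijection of bit strings.

Now place one workspace in $\mathsf A$ and one in $\mathsf B$. Write $w\in\mathbb F_2^M$, with $M=8n(L+1)$, for their joint basis state, and $d,d'\in\mathbb F_2^n$ for its wire bits.

**Corollary 3.4.** *A protocol of duration $(1+\sqrt n/m)\,\mathrm{poly}(L)$ implements $\sum_w|w\rangle\langle w|\otimes V(w)$, where $V(w)$ acts on the hubs and*
$$\|V(w)-(-1)^{d\cdot d'}I\|\le2^{-L/2}$$
*for all $w$ outside a set $\mathcal B$ of density at most $2^{-L/9}$.*

> **Message of the Section:** *Many short interactions through a cut add up to a mixing matrix of full rank. The unknown state of the cut rotates this matrix, and shallow reversible computation on each side compensates for the rotation.*

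## 4 Hamiltonians can route exponentially faster than gates

### 4.1 The case of arbitrary input states

The workspaces consist of other data qubits, so their state may lie in $\mathcal B$. We deal with this in three steps. First, a mixed difference of the phase $d\cdot d'$ makes the ideal result independent of $w$. Second, we shift $w$ by a mask that depends on a few other qubits, called the seed, in such a way that very few seed values lead into $\mathcal B$. Third, we read the seed in three mutually unbiased bases and take a majority.

**Theorem 4.1.** *Let $N\ge6Ln$, and fix at most $n$ disjoint pairs, each with one qubit in $\mathsf A$ and one in $\mathsf B$. A protocol on $\mathsf G_{N,m}$ of duration $(1+\sqrt n/m)\,\mathrm{poly}(L)$ implements CZ on these pairs, and the identity on all other qubits, to operator-norm error $2^{-L/40}$.*

### 4.2 The case of arbitrary permutations

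**Theorem 4.2.** *There is a universal constant $C$ such that, for all $1\le m\le N$ and $0<\varepsilon\le1$,*
$$\mathrm{hrt}_\varepsilon(\mathsf G_{N,m})\le C\Big(1+\frac{\sqrt N}{m}\Big)\Big(\log_2\frac{2N}{\varepsilon}\Big)^{C},\qquad \mathrm{rt}_\varepsilon(\mathsf G_{N,m})\ge\frac{N-1}{m}.$$

**Corollary 4.3.** *Let $m=\lceil\sqrt N\rceil$ and $\varepsilon=N^{-c}$, for any fixed $c>0$. Then*
$$\mathrm{hrt}_\varepsilon(\mathsf G_{N,m})=\mathrm{polylog}\,N,\qquad \mathrm{rt}_\varepsilon(\mathsf G_{N,m})=\Omega(\sqrt N).$$

The set $\mathsf A$ shows that this graph has vertex expansion at most $m/N$. Hence no positive power of the inverse vertex expansion bounds $\mathrm{hrt}_\varepsilon$ from below.

The graph also has a Hamiltonian path, so the pairs of any circuit layer can be routed onto disjoint edges. It follows that two modules of $N$ qubits, joined through $\lceil\sqrt N\rceil$ qubits, can run any depth-$D$ all-to-all circuit to error $\varepsilon$ in time $D\,\mathrm{polylog}(ND/\varepsilon)$.

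> **Message of the Section:** *A cut of $\sqrt N$ vertices slows circuits by a factor of order $\sqrt N$. It slows Hamiltonians by at most a polylogarithmic factor, even when every qubit holds data.*

## 5 Discussion

**Related work: speedups for routing.** Bapat et al. (2023) obtain a quadratic separation on the vertex barbell using one ancilla per qubit. They obtain a speedup by a linear factor if interactions within each side may also be arbitrarily fast. Devulapalli et al. (2026) route free particles on the star in time $\Theta(\sqrt N)$ by sending Fourier modes through the centre one at a time. They also explain why direct translations of this protocol to qubits fail.

For qubits, their lower bound gives $\Omega(N^{1/2-\delta}/m)$ on $\mathsf G_{N,m}$ for every $\delta>0$, under restrictions on the time dependence. Theorem 4.2 has the same exponents throughout the range $m\le\sqrt N$.

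**Differences between our protocol and existing ones.** The closest construction is that of Yin (2025), who simulates a circuit layer with all-to-all Hamiltonians in time $N^{-1/2+\delta}$. The use of Fourier modes, and the plan of treating typical inputs first, appear there. That protocol is randomized and needs $\Theta(N)$ initialized ancillas as mediators. Theorem 3.3 is what allows our mediators to be in an unknown state, and Theorem 4.1 removes the randomness.

From Di Giovanni et al. (2024) we take the notion of mixing; its expansion over intermediate nodes and the trade-off between depth and weight size have analogues in Section 3.1. Borrowing qubits in unknown states goes back to Barenco et al. (1995). Other tools are credited where they are used.

### 5.1 Limitations and ways forward

**Zero error.** Bapat et al. and Devulapalli et al. define routing times with $\varepsilon=0$. We allow the same small error in both models, at a cost polynomial in $\log(1/\varepsilon)$. Our method does not give an exact protocol.

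**Constants and explicitness.** The exponent $C$ is large, and we have not tried to reduce it. The mask in Lemma D.1 is obtained by averaging and is not explicit.

**Other graphs.** Our protocol relies on fast circuits within each side. We do not know whether the same bound holds once the edges inside $\mathsf A$ and $\mathsf B$ are deleted.

## A Outline of the appendix

Appendix B collects known tools. Appendix C proves Proposition 3.2, Theorem 3.3 and Corollary 3.4. Appendix D proves Theorems 4.1 and 4.2. We repeatedly use that $L$ is large to absorb polynomial factors into exponentials.

## B Summary of known tools

**Quantum signal processing** (Low et al., 2016; Haah, 2019). *If $P(t)=\sum_{|k|\le D}p_ke^{ikt}$ satisfies $|P|\le1$ on $\mathbb R$, then $P(t)$ is the top-left entry of a product of constant $SU(2)$ matrices and at most $2D$ factors $e^{itZ/2}$.*

Indeed, the Fejér–Riesz theorem gives a trigonometric polynomial $Q$ of degree at most $D$ with $|P|^2+|Q|^2=1$. The matrix $\left(\begin{smallmatrix}P&-\bar Q\\Q&\bar P\end{smallmatrix}\right)$ is an even, $SU(2)$-valued Laurent polynomial in $e^{it/2}$ of degree at most $2D$. Haah's decomposition writes it as a constant times at most $2D$ conjugates of $e^{itZ/2}$.

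**Shallow arithmetic.** Call a function of $O(L)$ bits *easy* if each output bit has a Boolean circuit of fan-in two and depth $O(\log L)$. Comparison, division, and sums and products of $\mathrm{poly}(L)$ integers of $\mathrm{poly}(L)$ bits have circuits of this depth (Beame et al., 1986). By Taylor expansion, so does the evaluation of $e^x$, for $|x|=O(L)$, to $O(L)$ binary places. Easy functions are closed under a constant number of compositions and under $\mathrm{poly}(L)$-way case distinctions.

**Computing with borrowed bits** (Ben-Or & Cleve, 1992). *If $f$ is an easy Boolean function of other bits, then $b\leftarrow b\oplus f$ takes $\mathrm{poly}(L)$ NOT, CNOT and Toffoli gates. It uses two extra bits $p,q$, which may have any value and are restored.*

To see this, write $f$ as a formula in AND and NOT. Variables and negations are immediate. For $f=f_1f_2$, toggle $p$ by $f_1$, $q$ by $f_2$, $p$ by $f_1$ and $q$ by $f_2$, and add $pq$ to $b$ before each toggle. The total added is $f_1f_2$. Each recursive call borrows the other two of the three bits, so the cost is $O(4^{\mathrm{depth}})$.

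Let $\delta=2^{-2L}$ and $\mathbb T=\delta\mathbb Z/\mathbb Z$, identified with $\delta\mathbb Z\cap[0,1)$ and stored in $2L$ bits. A *shear* updates one coordinate in $\mathbb T$ by $\xi\leftarrow\pm\xi+f$, where $f$ is an easy function of the other coordinates. Each bit of $\xi$ is toggled by an easy function of its less significant bits and of the other coordinates. Updating from the most significant bit down therefore implements a shear with $\mathrm{poly}(L)$ gates. The same holds for its inverse and for controlled versions.

## C Proofs and additional details of Section 3

### C.1 Proof of Proposition 3.2

We first show that a single hub can apply a quadratic activation.

**Lemma C.1.** *Let $S=\sum_i\pm Z_i$ be a signed sum over neighbours of a hub $h$. Let $\rho>0$, let $\Lambda\ge1$ be an integer, and let $|\kappa|\le\Lambda$. In time $7\Lambda/\rho$, using only the coupling $Z_hS$ and gates on $h$, one can implement a unitary that is within $4e^{-\Lambda/4}$ of $\exp(i\kappa(S/\rho)^2Z_h)$ on each eigenspace of $S$ with $|S|\le\rho$.*

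*Proof.* Let $\chi$ be the convolution of $\mathbf 1_{[-2,2]}$ with the density of $g\sim\mathcal N(0,1/\Lambda)$, and set $F(t)=\chi(t)e^{i\kappa t^2}$. This function is entire, and for real $t$,
$$|F(t\pm i)|\le e^{\Lambda/2}\chi(t)e^{2\Lambda|t|},\qquad \int\chi(t)e^{2\Lambda|t|}\,dt\le4e^{4\Lambda}\,\mathbb E e^{2\Lambda|g|}\le8e^{6\Lambda}.$$
Shifting the contour gives $|\int F(t)e^{-ikt}dt|\le8e^{13\Lambda/2-|k|}$. Hence the periodization $F_*(t)=\sum_jF(t+2\pi j)$ is within $2e^{-\Lambda/2}$ of its Fourier truncation at degree $7\Lambda$.

Since $\sum_j\chi(t+2\pi j)\le1$, we have $|F_*|\le1$. For $|t|\le1$ we also have
$$|F_*(t)-e^{i\kappa t^2}|\le2(1-\chi(t))\le2\,\mathbb P(|g|>1)\le4e^{-\Lambda/2}.$$
Divide the truncation by $1+2e^{-\Lambda/2}$. The result $P$ satisfies $|P|\le1$ everywhere, and $|P(t)-e^{i\kappa t^2}|\le8e^{-\Lambda/2}$ for $|t|\le1$.

Apply signal processing with $t=S/\rho$. There are at most $14\Lambda$ factors $e^{itZ_h/2}$, each of duration $1/(2\rho)$. For $|t|\le 1$, the resulting matrix $V\in SU(2)$ satisfies
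$$\|V-e^{i\kappa t^2Z}\|^2=2-2\,\mathrm{Re}\big(P(t)e^{-i\kappa t^2}\big)\le16e^{-\Lambda/2}.\qquad\blacksquare$$

*Proof of Proposition 3.2.* By Hoeffding's inequality, the fraction of non-flat vectors is at most $2ne^{-L^2/2}\le2^{-L}$.

Let $S_k^\pm=\sqrt n\,((\mathbf Hu)_k\pm(\mathbf Hu')_k)$, which are signed sums of wires, and let $\rho=2L\sqrt n$. For flat inputs we have $|S_k^\pm|\le\rho$. Moreover,
$$\theta(\mathbf Hu)_k(\mathbf Hu')_k=\theta L^2\big((S_k^+/\rho)^2-(S_k^-/\rho)^2\big).$$
For each $k$, apply Lemma C.1 twice at the hub $h(k)$, with $\kappa=\pm\theta L^2$ and $\Lambda=L^4$.

Different hubs use different edges and act on the wires only through $Z$ operators. Their Hamiltonians therefore commute, and they can run simultaneously. The duration is at most $14\lceil n/m\rceil\Lambda/\rho=O(L^3(1+\sqrt n/m))$, and the error is at most $8ne^{-\Lambda/4}\le2^{-L}$. $\blacksquare$

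### C.2 Reading bit strings as Gaussians

Define
$$\varphi(x)=\frac{1-2^{-L}}{\sqrt{\pi L}}\,e^{-x^2/L}.$$
By Poisson summation,
$$\sum_{j\in\mathbb Z}\varphi(x+j)\le(1-2^{-L})(1+3e^{-\pi^2L})\le1.\tag{3}$$
On $\mathcal X=\delta\mathbb Z\cap[-L,L)$, fix an easy function $\tilde\varphi$ with values in $\delta\mathbb Z_{\ge0}$ such that $\varphi-2\delta\le\tilde\varphi\le\varphi$. Extend it by zero. The lattice points under its graph form the set
$$\mathcal D=\{(x,y)\in\mathcal X\times\delta\mathbb Z:\ 0\le y<\tilde\varphi(x)\}.$$
We store them in $\mathbb T^2$ through
$$\mathrm{enc}(x,y)=\big(x\bmod1,\ y+\Gamma(x)\big),\qquad \Gamma(x)=\sum_{j\ge1}\tilde\varphi(x-j).$$
For a fixed value of $x\bmod 1$, the intervals $[\Gamma(x),\Gamma(x)+\tilde\varphi(x))$ are disjoint. By (3) they lie in $[0,1)$. Hence $\mathrm{enc}$ is injective on $\mathcal D$. Its inverse is easy, since there are only $2L$ candidates for $x$.

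For $r=(\xi,\zeta)\in\mathbb T^2$, let $x(r)$ be the decoded first coordinate if $r\in\mathrm{enc}(\mathcal D)$, and let $x(r)=\xi$ otherwise. In all cases,
$$|x(r)|\le L,\qquad x(r)\equiv\xi\pmod 1.\tag{4}$$
For $\nu=\pm1$, let $\mathbf O_\nu=\frac1{\sqrt2}\left(\begin{smallmatrix}1&\nu\\\nu&-1\end{smallmatrix}\right)$. This is an orthogonal involution.

**Lemma C.2.** *There is a reversible circuit with $\mathrm{poly}(L)$ gates and two borrowed bits that reads $\nu$ and permutes the triples $(r_1,r_2,c)\in\mathbb T^2\times\mathbb T^2\times\{0,1\}$, with the following property. For each $\nu$ and all but a fraction $2^{-L/4}$ of the triples, the output $(r_1',r_2',c')$ satisfies*
$$\big\|(x(r_1'),x(r_2'))-\mathbf O_\nu(x(r_1),x(r_2))\big\|_2\le4\delta.$$

*Proof.* Write $\mathbf O=\mathbf O_\nu$. The sign $\nu$ is an additional input to all easy functions below.

*The continuous map.* For $x=(x_1,x_2)$, put
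$$\mu=\frac{\varphi((\mathbf Ox)_1)}{\varphi(x_2)}=\frac{\varphi(x_1)}{\varphi((\mathbf Ox)_2)},$$
where the equality holds because $\mathbf O$ is orthogonal. With $\gamma=\sqrt2-1$, perform the following six updates in order:
$$y_1\leftarrow y_1+\mu y_2,\qquad y_2\leftarrow-y_2+y_1/\mu,\qquad y_1\leftarrow y_1-\mu y_2,$$
$$x_1\leftarrow x_1+\nu\gamma x_2,\qquad x_2\leftarrow-x_2+\nu x_1/\sqrt2,\qquad x_1\leftarrow x_1-\nu\gamma x_2.$$
Each row is a three-shear factorization as in Paeth (1986). Together they send $(x,y_1,y_2)$ to $(\mathbf Ox,\mu y_2,y_1/\mu)$. In particular, they exchange the two relative heights $y_i/\varphi(x_i)$.

*Rounding.* On the box $[-3L,3L)^4$, replace each of the six added terms by an easy $\delta\mathbb Z$-valued approximation, with the same arguments and error at most $\delta$. No added term depends on the coordinate being updated, so each rounded update is injective.

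Let $F$ be the composition of the rounded updates. Let $\Omega$ consist of the points $p\in\mathcal D^2$ whose trajectory stays in the box and satisfies $F(p)\in\mathcal D^2$. On $\Omega$, the final values of $x_1$ and $x_2$ have errors at most $3\delta$ and $2\delta$. The final $x$ is therefore within $4\delta$ of $\mathbf Ox$.

*The set $\Omega$ is large.* Consider the lattice points satisfying
$$\|x\|_2\le L/2,\qquad 2^{-L}\le y_i/\varphi(x_i)\le1-2^{-L}\quad(i=1,2).\tag{5}$$
For these points, $\mu^{\pm1}\le e^{L/4}$, and all values of $\varphi$ involved are at least $e^{-L/4}/(2\sqrt{\pi L})$. The exact trajectory stays in $[-L,L]^4$, and its endpoint again satisfies the inequalities (5).

Thus the initial and the exact final heights are at distance at least $2^{-L}e^{-L/4}/(2\sqrt{\pi L})$ from both $0$ and the graph of $\varphi$. Rounding changes the heights by $O(e^{L/4}\delta)$. Passing to $\tilde\varphi$ at the rounded position changes the graph by $O(\delta)$. Both changes are smaller than this margin, because $\delta=4^{-L}$ and $e^{1/2}<2$. Hence all points satisfying (5) belong to $\Omega$. Counting them gives
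$$\delta^4|\Omega|\ge(1-O(2^{-L}))\,\delta^2\!\!\sum_{\|x\|_2\le L/2}\!\!\varphi(x_1)\varphi(x_2)\ge1-e^{-L/4}-O(2^{-L})\ge1-2^{-L/4}.$$
Here we compared the sum with the Gaussian integral, at a cost of $O(L^2\delta)$.

*Implementation in place.* The *type* of $p\in\Omega$ lists the integer parts of its four coordinates and of the six updated values. There are at most $(6L)^{10}$ types. Let $\Omega_\tau$ be the set of points of type $\tau$. We apply $\mathrm{enc}$ to both factors of $\mathcal D^2$. Membership in $\mathrm{enc}(\Omega_\tau)$ is then an easy predicate.

For each type that occurs, define a permutation $F_\tau$ of $\mathbb T^4$ by ten shears. Subtract $\Gamma(x_1)$ and $\Gamma(x_2)$ from the second coordinates of the two registers, perform the six rounded updates modulo one, and add the new values of $\Gamma(x_1)$ and $\Gamma(x_2)$. Every added term is evaluated using the integer parts listed in $\tau$. Then $F_\tau(\mathrm{enc}\,p)=\mathrm{enc}\,F(p)$ for $p\in\Omega_\tau$.

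Now perform three operations:

1. Apply $F_\tau^{-1}$ if $c=1$.
2. Flip $c$ if $(r_1,r_2)\in\mathrm{enc}(\Omega_\tau)$.
3. Apply $F_\tau$ if $c=1$.

They exchange $(\mathrm{enc}\,p,0)$ with $(\mathrm{enc}\,F(p),1)$ for each $p\in\Omega_\tau$, and fix all other triples. Since $F$ and $\mathrm{enc}$ are injective, different types move disjoint sets of triples.

The product over all types therefore performs this exchange for every $p\in\Omega$. By Appendix B it uses $\mathrm{poly}(L)$ gates. The exchanged triples form a fraction $\delta^4|\Omega|$ of all triples. The claimed estimate holds in both directions of the exchange, because $\mathbf O$ is an orthogonal involution. $\blacksquare$

### C.3 Proof of Theorem 3.3

The workspace has $n$ cells. Cell $k$ consists of the wire $u_k$, a register $r_k\in\mathbb T^2$ and three spare bits. Define its *value* as $v_k=u_k\,x(r_k)$.

We use signed binary expansions. The sums $\sum_{j=1}^{2L}2^{-j}\beta_j$ with $\beta_j=\pm1$ are the odd multiples of $\delta$ in $(-1,1)$, so they approximate every point of $[-1,1]$ to within $\delta$.

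*From wires to values.* Let $\bar r=r+(\tfrac12,0)$ and $\Delta(r)=x(r)-x(\bar r)$. By (4), $\frac12\le|\Delta(r)|\le2L$. Choose easy signs $\beta_j(r)$ such that $\sum_j2^{1-j}\beta_j(r)$ is within $2\delta$ of $1/\Delta(r)$.

Let $E_{j,0}$ multiply every $u_k$ by $\beta_j(r_k)$. Let $E_{j,1}$ do the same and then replace every $r_k$ by $\bar r_k$. Then $v_k(E_{j,0}\omega)-v_k(E_{j,1}\omega)=u_k\beta_j(r_k)\Delta(r_k)$. For every $\omega$, it follows that
$$\Big\|\sum_{j=1}^{2L}\sum_{o=0}^1(-1)^o2^{1-j}\,v(E_{j,o}\omega)-u(\omega)\Big\|_2\le4L\delta\sqrt n.\tag{6}$$

*Transforming the values.* The matrix $\mathbf H$ is a product of $\log_2n$ orthogonal layers, each of which applies $\mathbf O_{+1}$ to disjoint pairs of coordinates. For each such pair $(k,l)$, apply Lemma C.2 to $(r_k,r_l)$ with $\nu=u_ku_l$. The spare bits supply $c$ and the borrowed bits. Since
$$\mathrm{diag}(u_k,u_l)\,\mathbf O_{u_ku_l}\,\mathrm{diag}(u_k,u_l)=\mathbf O_{+1},$$
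this applies $\mathbf O_{+1}$ to $(v_k,v_l)$ with error at most $4\delta$, outside the exceptional set of the lemma.

Let $Q$ be the resulting permutation of the workspace. If $\omega$ is uniform, then so is the input of every layer. Outside a fraction $nL2^{-L/4}$ of the states, we therefore have
$$\|v(Q\omega)-\mathbf Hv(\omega)\|_2\le4L\delta\sqrt n.\tag{7}$$

*From values to wires.* Choose easy signs $\beta_i'(r)$ such that $L\sum_i2^{-i}\beta'_i(r)$ is within $L\delta$ of $x(r)$. Let $R_i$ multiply every $u_k$ by $\beta_i'(r_k)$. For every $\omega$,
$$\Big\|\sum_{i=1}^{2L}L2^{-i}\,u(R_i\omega)-v(\omega)\Big\|_2\le L\delta\sqrt n.\tag{8}$$

*Composition.* Take the $8L^2$ permutations $R_iQE_{j,o}$, with coefficients $(-1)^oL2^{1-i-j}$. Each has depth $\mathrm{poly}(L)$, since cells and pairs of cells are processed in parallel.

Apply (8) at $QE_{j,o}\omega$, then (7) at $E_{j,o}\omega$, and finally (6). The coefficients in (6) have absolute sum at most $4$, so the total error is at most $24L\delta\sqrt n\le2^{-L}$. Each of the $4L$ maps $E_{j,o}$ is a permutation, so the exceptional fraction is at most $4nL^22^{-L/4}\le2^{-L/8}$. $\blacksquare$

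### C.4 Proof of Corollary 3.4

Write $w=(\omega,\omega')$. For each pair $j,j'\le J$, apply $P_j$ in $\mathsf A$ and $P_{j'}$ in $\mathsf B$, run Proposition 3.2 with $\theta=\frac\pi4\alpha_j\alpha_{j'}$, and undo the two permutations. The result is block diagonal in $w$ and has the stated duration.

Call $\omega$ *good* if (2) holds and every $u(P_j\omega)$ is flat. Let $\mathcal B$ be the set where $\omega$ or $\omega'$ is not good. Its density is at most $2(2^{-L/8}+J2^{-L})\le2^{-L/9}$.

Fix $w\notin\mathcal B$. Put $\tilde u=\sum_j\alpha_ju(P_j\omega)$, and define $\tilde u'$ likewise. The ideal operations in Proposition 3.2 commute. By bilinearity, the block at $w$ is within $J^22^{-L}$ of
$$\exp\Big(\frac{i\pi}4\sum_kZ_{h(k)}(\mathbf H\tilde u)_k(\mathbf H\tilde u')_k\Big).$$
By (2) and $\mathbf H^2=\mathbf I$, we may replace $\mathbf H\tilde u$ and $\mathbf H\tilde u'$ by $u$ and $u'$ at a cost of at most $3\sqrt n\,2^{-L}$.

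Finally, apply $\exp\big(\frac{i\pi}4\sum_kZ_{h(k)}(1-u_k-u_k')\big)$. This consists of diagonal gates on vertices and edges, so it takes constant time. The ideal block becomes
$$\exp\Big(i\pi\sum_kZ_{h(k)}d_kd_k'\Big)=(-1)^{d\cdot d'}I,$$
because $e^{i\pi Z}=-I$. The total error is at most $(J^2+3\sqrt n)2^{-L}\le2^{-L/2}$. $\blacksquare$

## D Proofs and additional details of Section 4

### D.1 Proof of Theorem 4.1

The next lemma uses the exponential potential of Jaber et al. (2025).

**Lemma D.1.** *If $\mathcal B\subseteq\mathbb F_2^M$ has density at most $2^{-s}$, there is a linear map $G:\mathbb F_2^s\to\mathbb F_2^M$ such that*
$$|\{q:\ w+Gq\in\mathcal B\}|\le M+2\quad\text{for every }w.$$

*Proof.* Put $f_0=\mathbf 1_{\mathcal B}$, $f_i(w)=f_{i-1}(w)+f_{i-1}(w+g_i)$ and $\Psi_i=\mathbb E_w2^{f_i(w)}$. The average of $\Psi_i$ over a uniform $g_i$ is $\Psi_{i-1}^2$. We can therefore choose $g_1,\dots,g_s$ successively so that
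$$\Psi_s\le\Psi_0^{2^s}\le(1+2^{-s})^{2^s}<4.$$
Hence $2^{f_s(w)}\le2^{M+2}$ for all $w$. If $G$ has columns $g_i$, then $f_s(w)$ is the required count. $\blacksquare$

*Proof of Theorem 4.1.* Let $a,b\in\mathbb F_2^n$ be the bits of the given pairs, padded with constant zeros. The target is the phase $(-1)^f$, where $f=a\cdot b$.

Among the remaining qubits, choose a workspace on each side. In $\mathsf A$, also choose a seed of $s=\lfloor L/9\rfloor$ qubits and four qubits $c_1,c_2,c_3,e$. This is possible since $N\ge6Ln$.

*Step 1: a mixed difference.* For a control bit $c$, run Corollary 3.4 four times, with the wire bits temporarily shifted by $(0,0)$, $(ca,0)$, $(0,b)$ and $(ca,b)$. Over $\mathbb F_2$,
$$d\cdot d'+(d+ca)\cdot d'+d\cdot(d'+b)+(d+ca)\cdot(d'+b)=cf.$$
Suppose that the four shifts of $w$ obtained with $c=1$ all avoid $\mathcal B$. These include the shifts obtained with $c=0$. The block acting on $c$ and the hubs is then within $4\cdot2^{-L/2}$ of $Z_c^f$. Conjugating $c$ by a Hadamard gate turns this into $X_c^f$.

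*Step 2: masking.* Conjugate Step 1 by $w\leftarrow w+Gq$, where $q$ is the seed and $G$ is given by Lemma D.1. This takes time $O(s)$: swap each seed qubit with a hub, fan it out, and swap it back. For every $(a,b,w)$, the estimate of Step 1 now holds for all $q$ outside a set $\mathcal S$ of size at most $4(M+2)$.

For $j=1,2,3$, let $W_j$ be this operation with $c=c_j$, and with the seed read in the product eigenbasis of $Z$, $X$ and $Y$, respectively. All operations below are block diagonal in $(a,b,w)$, so we fix these values.

*Step 3: the three failures are almost orthogonal.* This step is an uncertainty principle of the Donoho–Stark (1989) type. Let $K_j:\mathbb C^{\mathcal S}\to\mathbb C^{2^s}$ send $|q\rangle$ to the $q$-th vector of the $j$-th basis. Vectors from different bases have overlap of modulus $2^{-s/2}$. Hence $\|K_i^\dagger K_j\|\le\eta:=|\mathcal S|2^{-s/2}$ for $i\ne j$.

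The matrix $K=(K_1\ K_2\ K_3)$ thus satisfies $\|K^\dagger K-I\|\le2\eta<1$. It follows that $\tilde K=K(K^\dagger K)^{-1/2}$ is an isometry within $2\eta$ of $K$. Its three blocks $\tilde K_j$ have orthogonal ranges $\mathcal K_j$.

Let $V_{j,q}$ be the action of $W_j$ on $c_j$ and the hubs at seed value $q$. Define
$$\tilde W_j=(I-\tilde K_j\tilde K_j^\dagger)\otimes X_{c_j}^f+\sum_{q\in\mathcal S}\tilde K_j|q\rangle\langle q|\tilde K_j^\dagger\otimes V_{j,q}.$$
This operator is unitary. It equals $I\otimes X_{c_j}^f+\tilde K_jT_j\tilde K_j^\dagger$, where $T_j=\sum_{q\in\mathcal S}|q\rangle\langle q|\otimes(V_{j,q}-X^f_{c_j})$ has norm at most $2$. By Step 2, the same expression with $K_j$ in place of $\tilde K_j$ is within $4\cdot2^{-L/2}$ of $W_j$. Therefore
$$\|W_j-\tilde W_j\|\le4\cdot2^{-L/2}+8\eta.\tag{9}$$

*Step 4: majority without initialized qubits.* We give a circuit that is exact when built from the $\tilde W_j$. Let $\tilde W=\tilde W_3\tilde W_2\tilde W_1$ and $\mathbf c=(c_1,c_2,c_3)$. For $\lambda\in\mathbb F_2^3$, let $A_\lambda$ add $\mathrm{maj}(\mathbf c+\lambda)$ to $e$, and set $U_\lambda=\tilde W^{-1}A_\lambda\tilde W$.

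The seed space is the orthogonal sum of $\mathcal K_1,\mathcal K_2,\mathcal K_3$ and their common complement. All our operations preserve these four summands. On each summand, at least two of the $\tilde W_j$ equal $X_{c_j}^f$, and the remaining one does not touch those two qubits.

Starting from $\mathbf c=\lambda$, the majority after $\tilde W$ is therefore $f$ with certainty. Thus $U_\lambda$ acts as $X_e^f$ on the subspace $\{\mathbf c=\lambda\}$. Being unitary, it also preserves the orthogonal complement of that subspace.

Let $C_\lambda$ act as $Z_e$ on $\{\mathbf c=\lambda\}$ and as the identity elsewhere. Then $C_\lambda U_\lambda^{-1}C_\lambda U_\lambda$ equals $(-1)^f$ on $\{\mathbf c=\lambda\}$ and the identity on its complement. The product over the eight values of $\lambda$ is exactly $(-1)^fI$.

This circuit contains $96$ factors $\tilde W_j^{\pm1}$, and its remaining gates act on four qubits of $\mathsf A$ and do not depend on $(a,b,w)$. The protocol is the same circuit with $W_j$ in place of $\tilde W_j$. By (9), its error in every block is at most
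$$96\,(4\cdot2^{-L/2}+8\eta)=O\big(L\,2^{L/40-L/18}\big)\le2^{-L/40}.$$
It calls Corollary 3.4 a constant number of times and spends additional time $O(L)$. $\blacksquare$

### D.2 Proof of Theorem 4.2

*Upper bound.* Let $L$ be the larger of $\lceil40\log_2(6N/\varepsilon)\rceil$ and the universal constant assumed above. Every permutation is a product of two involutions, so it suffices to implement a family of disjoint swaps with error $\varepsilon/2$. Swaps along edges take constant time. At most $N$ swaps remain, and all of them join $\mathsf A$ to $\mathsf B$.

If $N<6L$, perform them one at a time through a hub. This is exact and takes time $O(L)$.

Otherwise, let $n$ be the largest power of two with $6Ln\le N$, so that $n\le2^{L/40}$. Split the swaps into $O(L)$ nonempty batches of size at most $n$. Each batch consists of three CZ layers and Hadamard gates, and Theorem 4.1 applies to each layer. The total time is $(1+\sqrt N/m)\,\mathrm{poly}(L)$. There are at most $N$ batches, so the error is at most $3N2^{-L/40}\le\varepsilon/2$.

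*Lower bound.* For exact routing, a bound of this form is due to Bapat et al. (2023). We include the standard Schmidt-rank argument, which allows errors.

Pair every qubit with a reference qubit in a Bell state. Consider the cut that separates $\mathsf A$ and its references from everything else. The initial state is a product across this cut. Exchanging $\mathsf A$ with $\mathsf B$ produces a state with $4^N$ equal Schmidt coefficients.

A circuit layer has at most $m$ gates across the cut, since each must use a hub. Each such gate multiplies the Schmidt rank by at most $4$. After $D$ layers, the overlap with the target state therefore has modulus at most $2^{mD-N}$. An operator-norm error $\varepsilon\le1$ forces this modulus to be at least $1-\varepsilon^2/2\ge\frac12$. Hence $D\ge(N-1)/m$. $\blacksquare$
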